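# The erroneous rejection ratio of the Benjamini–Hochberg procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The erroneous rejection ratio (ERR) was proposed by Cheng as a tractable substitute for the false discovery rate (FDR). This paper determines how far the two can differ for the Benjamini–Hochberg procedure with independent tests. If the P values have concave distribution functions, as they do for $z$, $t$, $\chi^2$ and $F$ tests, then $FDR\le ERR\le 2FDR-FDR^2$ for any number of hypotheses and any signal strengths. Both bounds are sharp. Without concavity the FDR is unchanged, but the worst ERR at level $q$ lies between $\sqrt q/2$ and $\sqrt q/2+q$. In that setting a step-up procedure can control ERR at level $\alpha$ by lowering the $k$th critical value from $\alpha k/m$ to $\{\alpha k-(1+o(1))\sqrt{\alpha k\log k}\}/m$, and the constant in this correction is the best possible.

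## 1. Introduction

Suppose a multiple test makes $R$ rejections, of which $V$ are erroneous. The false discovery rate (FDR) of Benjamini and Hochberg [2] is the expectation of the ratio $V/R$. Ratios of expectations are often easier to work with. The marginal FDR, $E[V]/E[R]$, underlies the optimality theory of Sun and Cai [12], and Foster and Stine [9] use $E[V]/(E[R]+1)$ in sequential testing. The marginal FDR cannot be controlled uniformly, because it equals one when every null hypothesis is true. Cheng's [4] *erroneous rejection ratio* (ERR) removes this defect by including the factor $\Pr(R>0)$, and so agrees with FDR under the global null. Cheng uses ERR in place of FDR to analyze a data-driven threshold, and leaves open when the two are close.

It is natural to ask what becomes of the standard FDR procedure under this substitution. Does the Benjamini–Hochberg (BH) procedure control ERR, and if not, by how much can it fail?

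Earlier work covers special configurations and limits. Finner and Roters [7, 8] study $E[V]$ when each P value is uniform or zero. Ferreira and Zwinderman [6] express the moments of $V$ through modified rejection counts. They also show that BH controls $E[V]/E[R\vee1]$ asymptotically when $R/m$ has a positive limit, where $m$ is the number of tests. Zrnic *et al.* [13] point out that BH does not control this type of ratio in finite samples. They bound the inflation by a measure of the stability of $R$, which depends on the unknown distribution. For a step-down procedure, Benditkis and Janssen [1, Theorem 8] prove an inequality equivalent to $E[V]\le\alpha(E[R]+1)$. For BH itself we know of no earlier bound in terms of the level alone.

This paper has two goals: (1) to compare ERR and FDR sharply for BH when the P value distributions are concave, which is the shape behind the "convex backbone" model of [4]; and (2) to find the worst ERR, and the cost of controlling it, when that shape assumption is dropped. The answers have different orders of magnitude. At level $q$ the worst ERR is exactly $2q-q^2$ in the first case and about $\sqrt q/2$ in the second.

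Section 2 gives the definitions and assumptions. Section 3 treats concave distributions, and Section 4 treats arbitrary alternatives. Section 5 contains concluding remarks. The proofs are in the Appendix.

**Notation.** We write $a\vee b:=\max\{a,b\}$ and $(n)_j:=n(n-1)\cdots(n-j+1)$, with $(n)_0=1$. The indicator function is $I(\cdot)$, the uniform distribution on $(0,L)$ is $U(0,L)$, and cdf stands for cumulative distribution function.

## 2. Erroneous rejection ratio of step-up procedures

### 2.1. Procedures and error measurements

Let $P_1,\dots,P_m$ be P values, of which $m_0$ belong to true null hypotheses and $m_1=m-m_0$ to true alternatives. Put $\pi_0:=m_0/m$. Given $0<t_1\le t_2\le\cdots$, the *step-up procedure* with critical values $t_k/m$ rejects the hypotheses with the $R$ smallest P values, where
$$R:=\max\{k\le m: P_{k:m}\le t_k/m\},\qquad \max\emptyset:=0 .$$
BH at level $q\in(0,1)$ is the case $t_k=qk$. Let $V$ be the number of true null hypotheses rejected, and let $S:=R-V$. Then $FDR:=E[V/(R\vee1)]$ and
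$$ERR:=\frac{E[V]}{E[R]}\Pr(R>0)=\frac{E[V]}{E[R\mid R>0]},\tag{2.1}$$
with $ERR:=0$ if $R=0$ almost surely. Since $E[R\mid R>0]\ge E[R\vee1]$,
$$ERR\le E[V]/E[R\vee 1].\tag{2.2}$$

### 2.2. Distributional assumptions

**Definition 2.1.** The P values follow the *basic model* if the null P values are independent $U(0,1)$ variables, independent of the vector of alternative P values. They follow the *concave model* if, in addition, the alternative P values are mutually independent and each has a cdf that is concave on $[0,1]$. These cdf's may differ from each other and may have atoms at zero.

A P value has a concave cdf whenever the likelihood ratio is nondecreasing in the test statistic. This covers one-sided and two-sided $z$ and $t$ tests, $\chi^2$ tests, and the ANOVA $F$ tests used in [4].

Throughout the basic model, the FDR of BH is exactly
$$\theta:=\pi_0q,$$
whatever the alternative distributions are ([3, 6, 7]).

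The following example shows that positive dependence cannot take the place of independence.

**Example 2.1.** Let $P_1=0$ be the only alternative P value, and let all $m-1$ null P values equal one $U(0,1)$ variable. This configuration has both the positive orthant dependence property of [4] and the positive regression dependence property of [3]. A step-up procedure with largest critical value $c\le1$ rejects all the nulls with probability $c$, and none otherwise. Hence
$$ERR=\frac{(m-1)c}{1+(m-1)c}.$$
For BH this tends to one as $m\to\infty$, although $FDR\le q$. Requiring $ERR\le\alpha$ forces $c\le\alpha/\{(1-\alpha)(m-1)\}$, which is essentially the Bonferroni threshold.

## 3. Concave P value distributions

**Theorem 3.1.** *In the concave model, for every $m$ and every $q\in(0,1)$, BH satisfies*
$$FDR\le ERR\le 2FDR-FDR^2.\tag{3.1}$$
*The lower bound is attained when $m_1=0$. The supremum of ERR over all $m$ and all configurations in the concave model is $2q-q^2$.*

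*Proof.* See Appendix. □

The supremum is approached with a single alternative, $P_1=0$, and $m\to\infty$. It is therefore also approached by one very strong signal in any of the testing problems listed above.

The theorem has two practical consequences. First, BH does not control ERR at its nominal level, but it never misses by more than a factor of two. At $q=0.05$ the worst ERR is $0.0975$. Second, running BH at
$$q=1-\sqrt{1-\alpha}$$
controls ERR at level $\alpha$ throughout the concave model, and no larger fixed level does so.

The upper bound rests on two propositions. The first treats configurations in which one rejection is certain.

**Proposition 3.1.** *In the concave model, suppose that one of the alternative P values is identically zero. Then BH satisfies $E[R]\le E[S]/(1-\theta)^2$. Equivalently, $E[V]/E[R]\le2\theta-\theta^2$.*

The second handles the conditioning in (2.1). For scaled uniform P values, learning that something was rejected raises the expected number of rejections at least as much as making the strongest signal certain.

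**Proposition 3.2.** *Let $P_i=w_iU_i$, where the $U_i$ are independent $U(0,1)$ variables and the constants $w_i$ satisfy $0\le w_1\le w_i\le1$ for all $i$. Let $K_1$ be the number of BH rejections after $P_1$ is replaced by zero. Then $E[R\mid R>0]\ge E[K_1]$.*

Every concave cdf is a mixture of scaled uniform ones, and a correlation inequality carries the bound over to the mixture. Both propositions are proved in the Appendix.

## 4. Arbitrary alternative distributions

### 4.1. The worst ERR of the BH procedure

Call the tests *unbiased* if $\Pr(P_i\le t)\ge t$ for all $i$ and all $t\in[0,1]$. Independence and unbiasedness are not enough for (3.1), even up to a constant factor.

**Example 4.1.** Fix an integer $k\ge2$ and take $m_1=k-1$. Let $P_1=0$ and $P_i=\min\{U_i,kq/m\}$ for $2\le i\le k-1$, where the $U_i$ and the null P values are independent $U(0,1)$ variables. The tests are independent and unbiased.

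Every null P value below $kq/m$ is rejected, so $E[V]\ge k\theta$. Unless some $U_i<kq/m$, the event $V=0$ implies $R=1$. When $V\ge1$ we have $R\le V+k-1\le1+(k-1)V$. It follows that $E[R]\le1+(k-1)E[V]+k^3q/m$. Because $R\ge1$ always,
$$\liminf_{m\to\infty}ERR\ge\left(\frac1{kq}+k-1\right)^{-1}.\tag{4.1}$$
For $k=\lceil q^{-1/2}\rceil$ the right-hand side exceeds $\sqrt q/2$.

Blocks of tied alternatives near the BH boundary have been used for other purposes in [6, Section 3] and [11]. For ERR, the next theorem shows that this configuration is least favorable to first order as $q\to0$.

**Theorem 4.1.** *In the basic model, for every $m$ and every $q\in(0,1)$, BH satisfies*
$$ERR\le\frac{E[V]}{E[R\vee1]}\le FDR+\tfrac12\sqrt{FDR}.\tag{4.2}$$
*Consequently the supremum $W(q)$ of ERR over all $m$ and all configurations in the basic model satisfies*
$$\tfrac12\sqrt q<W(q)\le\tfrac12\sqrt q+q .$$
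*The same bounds hold when the supremum is restricted to independent unbiased tests.*

*Proof.* See Appendix. □

Table 1 compares the two models. Since $R\ge1$ in Example 4.1, the worst value of $E[V]/(E[R]+1)$ also has order $\sqrt q$. The smoothness assumption of [4] would not change these suprema, because for independent tests the ERR of BH depends continuously on the values of the cdf's at finitely many points.

TABLE 1
*Worst ERR of BH at level $q$. The intervals come from Theorem 3.1, (4.1) and (4.2), rounded outward.*

| $q$ | Concave model | Basic model |
|---|---|---|
| 0.001 | 0.001999 | [0.0160, 0.0169] |
| 0.01 | 0.0199 | [0.0526, 0.0600] |
| 0.05 | 0.0975 | [0.1250, 0.1619] |
| 0.10 | 0.19 | [0.1900, 0.2582] |

### 4.2. Critical values that control ERR

By Theorem 4.1, BH must be run at a level of about $4\alpha^2$ to control ERR at a small level $\alpha$ in the basic model. When there are many rejections, nonlinear critical values do much better.

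Fix $\alpha\in(0,1)$ and define
$$c_j:=\frac{\alpha}{\log_2(j+1)}-\frac{\alpha}{\log_2(j+2)},\qquad H(n,t):=\sum_{j\ge1}c_j\frac{(n)_j}{t^j},$$
so that $\sum_{j\ge1}c_j=\alpha$. Let
$$t_k^*:=\max\{t>0:\ H(n,t)\ge n-\alpha(k-1)\text{ for all integers }n\ge1\}.\tag{4.3}$$
The set in (4.3) contains $c_1$, is bounded, is closed in $(0,\infty)$, and grows with $k$. Thus $t_k^*$ is well defined and nondecreasing.

**Theorem 4.2.**

(a) *For every $m$, the step-up procedure with critical values $t_k^*/m$ has $ERR\le E[V]/E[R\vee1]\le\alpha$ in the basic model. As $k\to\infty$,*
$$t_k^*=\alpha k-(1+o(1))\sqrt{\alpha k\log k}.$$

(b) *Let $0<t_1\le t_2\le\cdots$ be any sequence for which the critical values $t_k/m$ give $ERR\le\alpha$ for every $m$ and all independent unbiased tests in the basic model. Then for each $\eta\in(0,1)$ and all sufficiently large $k$,*
$$t_k<\alpha k-(1-\eta)\sqrt{\alpha k\log k}.$$

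*Proof.* See Appendix. □

The relative reduction of the $k$th BH critical value is thus asymptotic to $\sqrt{\log k/(\alpha k)}$. It tends to zero, and no sequence $(t_k)$ chosen independently of $m$ can improve on it to first order.

## 5. Concluding remarks

For independent tests, the FDR of BH does not depend on the alternative distributions, whereas its ERR does. Under concavity, ERR is a conservative substitute for FDR that is accurate to within a factor of two, however sparse or weak the signals are. Without concavity, the ratio $ERR/FDR$ can be as large as about $1/(2\sqrt q)$. Under positive dependence, ERR can approach one at any level.

Two questions remain. The first is the exact value of $W(q)$, which Theorem 4.1 locates to within $q$. The second is the analogue of Theorem 4.2 for the concave model. The configurations used in part (b) are not concave, so a smaller correction may suffice there.

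## Appendix

### A.1. Preliminary lemmas

For BH put $x:=q/m$ and $T_i:=P_i/x$, so that $\theta=m_0x$. For any finite list $T$ of nonnegative numbers, define
$$\rho(T):=\max\{k\in\{0,1,2,\dots\}:\ \#\{i:T_i\le k\}\ge k\},$$
and call the points $T_i\le\rho(T)$ *rejected*. By maximality there are exactly $\rho(T)$ of them. For the full list, $\rho(T)=R$. Lowering a point or adding a point cannot decrease $\rho$. Let $K_i$ be the value of $\rho$ after $T_i$ is replaced by zero, and let $G_i$ be the cdf of $T_i$.

The first two lemmas collect familiar facts (compare [6, 7, 8]).

**Lemma A.1.**

(a) *Point $i$ is rejected if and only if $T_i\le K_i$, and then $\rho(T)=K_i$. Hence, for independent points and any function $f$,*
$$E[I(i\text{ is rejected})f(\rho(T))]=E[G_i(K_i)f(K_i)].\tag{A.1}$$

(b) *If $T'$ is a sublist of $T$, then deleting from $T'$ points that are not rejected in $T$ leaves $\rho(T')$ unchanged.*

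(c) *Let the points be independent. Given the set of rejected indices, of size $k$, the rejected points are independent, and each has its original law conditioned on $T_i\le k$.*

*Proof.* (a) Always $\rho(T)\le K_i$, so a rejected point satisfies $T_i\le K_i$. If $T_i\le K_i$, the original and modified lists have the same number of points in $[0,K_i]$, so $\rho(T)=K_i$.

(b) The deleted points exceed $\rho(T)\ge\rho(T')$.

(c) The rejected set is $J$, with $|J|=k$, exactly when $T_i\le k$ for $i\in J$, $T_i>k$ for $i\notin J$, and $k+\#\{i\notin J:T_i\le l\}<l$ for all integers $l>k$. The last two conditions do not involve the points in $J$. □

**Lemma A.2.** *If a list consists of $j$ zeros and $n$ independent $U(0,L)$ points, with $n+j\le L$, then*
$$E[\rho]=\sum_{l\ge0}(j+l)\frac{(n)_l}{L^l}.$$

*Proof.* Call the expectation $e(n,j)$. Then $e(0,j)=j$, and (A.1) gives $e(n,j)=j+(n/L)\,e(n-1,j+1)$. The formula follows by induction on $n$. □

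For integers $1\le s\le k$ define
$$\varphi_s(k):=\sum_{l\ge0}\frac{(k-s)_l}{k^l}.$$
Lemma A.2 has the following consequence.

(Z) *In a list of $k-s$ independent $U(0,k)$ points and at most $s$ zeros, deleting one zero lowers $E[\rho]$ by exactly $\varphi_s(k)$.*

Directly from the definition, $\varphi_k(k)=1$ and
$$\varphi_s(k)-1=\frac{k-s}{k}\,\varphi_{s+1}(k),\qquad s<k.\tag{A.2}$$

**Lemma A.3.** *For $1\le s<k$,*
$$0\le\varphi_2(k)-\varphi_{s+1}(k)\le(s-1)\min\{1,\ \varphi_{s+1}(k)/3\}.$$

*Proof.* Suppress the argument $k$. By definition $\varphi_j$ is nonincreasing in $j$, and (A.2) gives
$$\varphi_j-\varphi_{j+1}=1-(j/k)\varphi_{j+1}\le1.\tag{A.3}$$
This proves the lower bound and the upper bound $s-1$.

Next we show by backward induction that $\varphi_j\ge kj/\{k+j(j-1)\}$. Equality holds at $j=k$. If the bound holds at $j+1$, then (A.2) gives
$$\varphi_j\ge1+\frac{(k-j)(j+1)}{k+j(j+1)}=\frac{k(j+2)}{k+j(j+1)}\ge\frac{kj}{k+j(j-1)},$$
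where the last inequality reduces to $k\ge j$.

By (A.3), the bound at $j+1$ is equivalent to $(j+1)\varphi_j\le(j+2)\varphi_{j+1}$. Hence $3\varphi_2\le(s+2)\varphi_{s+1}$, which is the remaining inequality. □

### A.2. Proofs for Section 3

*Proof of Proposition 3.1.* Assume $m_0\ge1$, since otherwise there is nothing to prove. Let $T_1=0$ be the certain alternative. Let $R^\circ$ be the value of $\rho$ for the sublist consisting of $T_1$ and the null points, and put $V^\circ:=R^\circ-1$. Define
$$M:=(1-\theta)^{-2}-1,\qquad a:=E[S-1],\qquad b:=E[V-V^\circ].$$
By Lemma A.2,
$$E[V^\circ]=\sum_{l\ge1}(l+1)(m_0)_lx^l\le\sum_{l\ge1}(l+1)\theta^l=M.\tag{A.4}$$
It therefore suffices to prove $b\le Ma$, because then $E[V]\le M(1+a)=M\,E[S]$. Below, a term containing the factor $V$ or $V^\circ$ is read as zero when that factor vanishes.

*Step 1: two conditional expectations.* Condition on the rejected set, with $R=k$ and $S=s$. By Lemma A.1(b) and (c), $R^\circ$ is the value of $\rho$ for one zero and $k-s$ independent $U(0,k)$ points. With $s$ zeros instead of one, the value would be $k$. By (Z), the conditional mean of $R-R^\circ$ is $(s-1)\varphi_s(k)$. Subtracting $s-1$ and using (A.2) gives
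$$b=E\left[(S-1)\frac VR\,\varphi_{S+1}(R)\right].\tag{A.5}$$

Under the same conditioning, delete the remaining zero. By (Z), this lowers the mean of $R^\circ$ by $\varphi_s(k)$. The same decrease can be computed after conditioning further on the set rejected in the sublist. If that set has size $r$, its $r-1$ null points are independent $U(0,r)$ variables, so the decrease is $\varphi_1(r)$. Consequently
$$E[\varphi_1(R^\circ)\mid R,S]=\varphi_S(R).\tag{A.6}$$

*Step 2: the effect of one null point.* Fix a null index $i$ and write $K:=K_i$, so that $2\le K\le m$. By (A.1) and symmetry among the nulls,
$$E\left[\frac VRf(R)\right]=\theta E[f(K)]\quad\text{for every }f.\tag{A.7}$$
In particular $E[V]=\theta E[K]$.

Let $R'$ be the value of $\rho$ with point $i$ deleted. Then $R=K$ if $T_i\le K$, and $R=R'$ otherwise. As $T_i$ is independent of $(K,R')$,
$$E[K-R]=E[(1-xK)(K-R')].$$

Now condition on the rejected set of the list with $T_i=0$, and let its size be $K=k$. Apart from the two zeros $T_1$ and $T_i$, it contains $k-2$ independent points. By concavity their conditional cdf's satisfy $G_j(t)/G_j(k)\ge t/k$ on $[0,k]$, so they are stochastically no larger than $U(0,k)$. Lemma A.1(b), the monotonicity of $\rho$, and (Z) give $E[K-R'\mid K]\le\varphi_2(K)$.

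Since $\theta E[K-R]=(1-\theta)E[V]-\theta E[S]$, equation (A.7) yields
$$(1-\theta)E[V]-\theta E[S]\le E\left[(1-xR)\frac VR\,\varphi_2(R)\right].\tag{A.8}$$

The same argument applies to the sublist consisting of $T_1$ and the nulls. There it gives equality, because the conditional laws are exactly uniform. Using (A.2), then $R^\circ\le R$, and then (A.6) and (A.2), we obtain
$$\begin{aligned}(1-\theta)E[V^\circ]-\theta&=E[(1-xR^\circ)(\varphi_1(R^\circ)-1)]\\&\ge E[(1-xR)(\varphi_1(R^\circ)-1)]\\&=E\left[(1-xR)\frac VR\,\varphi_{S+1}(R)\right].\end{aligned}\tag{A.9}$$

*Step 3: comparison.* Subtract (A.9) from (A.8). Since $0\le1-xR\le1$, Lemma A.3 and (A.5) give
$$(1-\theta)b-\theta a\le E\left[\frac VR\{\varphi_2(R)-\varphi_{S+1}(R)\}\right]\le\min\{a,\ b/3\}.$$
Recall that $M=\theta(2-\theta)/(1-\theta)^2$.

If $\theta\ge1/2$, the bound $a$ gives
$$b\le\frac{1+\theta}{1-\theta}\,a\le Ma,$$
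because $1-\theta^2\le\theta(2-\theta)$ in this range.

If $\theta\le1/2$, the bound $b/3$ gives
$$b\le\frac{\theta}{2/3-\theta}\,a\le Ma,$$
because $(2-\theta)(2/3-\theta)-(1-\theta)^2=(1-2\theta)/3\ge0$. □

We use Harris's inequality [10]: if $f$ and $g$ are bounded, coordinatewise nonincreasing functions of independent real random variables, then $E[fg]\ge E[f]E[g]$.

*Proof of Proposition 3.2.* Put $\ell:=w_1/x$. The case $\ell=0$ is immediate, so let $\ell>0$. The variables $Y_i:=T_i\vee\ell$ are independent, and $Y_1=\ell$. Let $n:=\#\{i:Y_i=\ell\}$. Because $w_i\ge w_1$, these $n$ points $T_i$ are independent $U(0,\ell)$ variables given $Y$. The other points satisfy $T_i=Y_i$.

We can thus generate $T$ from $Y$ by replacing each coordinate equal to $\ell$ with an independent $U(0,\ell)$ variable. This construction is monotone in $Y$. Hence
$$p(Y):=\Pr(R>0\mid Y)\quad\text{and}\quad h(Y):=E[K_1\mid Y]$$
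are coordinatewise nonincreasing. We claim that
$$E[R\mid Y]=p(Y)h(Y).\tag{A.10}$$

Moving points within $[0,\ell]$ does not change the number of points in $[0,k]$ for any $k\ge\ell$. If $\rho(Y)>0$, then $\rho(Y)\ge\ell$, so $R=K_1=\rho(Y)$ and (A.10) holds.

If $\rho(Y)=0$, then $R<\ell$, and $K_i<\ell$ for each of the $n$ indices with $Y_i=\ell$. Only these points can be rejected. Apply (A.1) conditionally on $Y$, first with $f(k)=1/k$ and then with $f=1$, and sum over the $n$ exchangeable points. This gives $p(Y)=n/\ell$ and $E[R\mid Y]=(n/\ell)h(Y)$, so (A.10) holds again.

Harris's inequality now gives $E[R]=E[p(Y)h(Y)]\ge\Pr(R>0)E[K_1]$. □

*Proof of Theorem 3.1.* If $m_0=0$, both error measurements vanish. If $m_1=0$, both equal $\Pr(R>0)=q$. Assume from now on that $m_0,m_1\ge1$.

*Lower bound.* Let $K$ be $K_j$ for a null index $j$. Concavity makes every $T_i$ stochastically no larger than a null point. The list defining $K$ is obtained from the list defining $K_i$ by putting $T_i$ in place of $T_j$. Hence $E[K_i]\le E[K]$ for all $i$.

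Moreover $G_i(k)/k$ is nonincreasing in $k$, so $K_i$ and $G_i(K_i)/K_i$ have nonpositive covariance. Applying (A.1) twice,
$$E[R]=\sum_iE[G_i(K_i)]\le\sum_iE[K_i]\,E\left[\frac{G_i(K_i)}{K_i}\right]\le E[K]\Pr(R>0).$$
Also $E[V]=\theta E[K]$ by (A.1). Therefore $ERR\ge\theta$.

*Upper bound.* By Khinchine's representation ([5], Section V.9), a variable with a concave cdf on $[0,1]$ has the law of $WU$, where $W\in[0,1]$ and $U\sim U(0,1)$ are independent. An atom at zero corresponds to $W=0$. So write $P_i=W_iU_i$, with all factors independent and $W_i=1$ for the nulls.

Condition on $\mathbf W=(W_1,\dots,W_m)$. Some alternative has the smallest $W_i$. Let $V^+$ and $R^+$ be the counts after its P value is replaced by zero. Then $V\le V^+$, and Propositions 3.2 and 3.1 give
$$\frac{E[V\mid\mathbf W]\Pr(R>0\mid\mathbf W)}{E[R\mid\mathbf W]}\le\frac{E[V^+\mid\mathbf W]}{E[R^+\mid\mathbf W]}\le2\theta-\theta^2.$$

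Both $E[V\mid\mathbf W]$ and $\Pr(R>0\mid\mathbf W)$ are nonincreasing in the $W_i$ of the alternatives. By Harris's inequality,
$$E[V]\Pr(R>0)\le E\big[E[V\mid\mathbf W]\Pr(R>0\mid\mathbf W)\big]\le(2\theta-\theta^2)E[R].$$

*Sharpness.* Since $\theta\le q<1$, the upper bound is at most $2q-q^2$. Take $m_1=1$ and $P_1=0$. By Lemma A.2 and dominated convergence,
$$E[R]=\sum_{l\ge0}(l+1)(m-1)_l(q/m)^l\longrightarrow(1-q)^{-2}.$$
Thus $ERR=1-1/E[R]\longrightarrow2q-q^2$. □

### A.3. Proofs for Section 4

The next lemma is the leave-several-out calculation of Ferreira and Zwinderman [6], written for general critical values. The ratio in it is read as zero when $V=0$.

**Lemma A.4.** *In the basic model, the step-up procedure with critical values $t_k/m$ satisfies $E[(V)_j/t_R^{\,j}]\le\pi_0^j$ for every $j\ge1$.*

*Proof.* Take an ordered $j$-tuple of distinct null indices, and let $K$ be the number of rejections after their P values are replaced by zero. If all $j$ hypotheses were rejected originally, then $R=K$ and their P values are at most $t_K/m$. These P values are independent of each other and of $K$, so the tuple contributes at most $m^{-j}$ to the expectation. There are $(m_0)_j\le m_0^j$ such tuples. □

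**Lemma A.5.** *For every integer $n\ge1$ and all $u>0$, $r\ge0$,*
$$n-u+r\le\frac{(1+r)^2}{4}\,\frac nu+\frac1e\sum_{j\ge2}\frac{(n)_j}{u^j}.$$

*Proof.* Put $z:=u/n$ and $p_j:=(n)_j/n^j$. Since $jp_j=n(p_j-p_{j+1})$ and $p_1=1$, we have $\sum_{j\ge1}jp_j=n$. Therefore
$$n-u+r=(1+r-z)+\sum_{j\ge2}p_j\,j(1-z).$$
Now use $1+r-z\le(1+r)^2/(4z)$ and $j(1-z)\le\log z^{-j}\le z^{-j}/e$. □

*Proof of Theorem 4.1.* Put $\sigma:=\sqrt\theta$ and $r:=\sigma^2+\sigma/2$. We may assume $0<r<1$, since (4.2) is otherwise trivial. Let $\lambda:=\theta/r=2\sigma/(1+2\sigma)$. Then $\lambda/(1-\lambda)=2\sigma$ and $r=\lambda(1+2\sigma)^2/4$.

When $V\ge1$, apply Lemma A.5 with $n=V$ and $u=rR$. When $V=0$, note that $V-r(R\vee1)+r\le0$. Lemma A.4 with $t_k=qk$ gives $E[(V)_j/(rR)^j]\le\lambda^j$. Hence
$$E[V]-rE[R\vee1]+r\le\frac{(1+r)^2}4\lambda+\frac{\lambda^2}{e(1-\lambda)}=\frac\lambda4\left\{(1+r)^2+\frac{8\sigma}e\right\}.\tag{A.11}$$

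Since $r<1$ implies $\sigma+\sigma^2<3/2$,
$$(1+2\sigma)^2-(1+r)^2=\sigma\left(3+\tfrac74\sigma-\sigma^2-\sigma^3\right)\ge3\sigma>8\sigma/e.$$
The right-hand side of (A.11) is therefore at most $r$. Together with (2.2), this proves (4.2). The lower bound on $W(q)$ is Example 4.1. □

*Proof of Theorem 4.2.* (a) By (4.3), $V-\alpha(R-1)\le H(V,t_R^*)$ whenever $V\ge1$. When $V=0$, we have $V-\alpha(R\vee1)+\alpha\le0$. By Lemma A.4,
$$E[V]-\alpha E[R\vee1]+\alpha\le\sum_{j\ge1}c_j=\alpha,$$
which proves the error bound.

To bound $t_k^*$ from below, take $k$ large and put
$$a:=\alpha(k-1),\qquad d:=\sqrt{a(\log a+5\log\log a)},\qquad t:=a-d.$$
The constraint in (4.3) is automatic for $n\le a$, so let $n=a+y$ with $y>0$. For $0\le i<d$ we have $(n-i)/(a-i)\ge1+y/a$ and $\log\{(a-i)/t\}\ge(d-i)/a$. Thus, for integers $1\le j\le d$,
$$\frac{(n)_j}{t^j}\ge\left(1+\frac ya\right)^j\exp\left(\sum_{i=0}^{j-1}\frac{d-i}a\right)\ge\frac{jy}a\exp\left(\frac{d^2-(d-j)^2}{2a}\right).$$

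There are at least $\sqrt a-1$ integers $j$ in $[d-\sqrt a,d]$. Each satisfies $jc_j\ge C/(\log a)^2$, where $C>0$ depends only on $\alpha$. Since $e^{d^2/(2a)}=\sqrt a\,(\log a)^{5/2}$,
$$H(n,t)\ge Ce^{-1/2}(1-a^{-1/2})(\log a)^{1/2}\,y\ge y$$
for all large $k$, uniformly in $y$. Hence $t_k^*\ge a-d$. The matching upper bound follows from part (b).

(b) Put $u_k:=\alpha k-(1-\eta)\sqrt{\alpha k\log k}$, which is eventually increasing and tends to infinity. Suppose that $t_k\ge u_k$ for infinitely many $k$. Replace each such $k$ by the least index with the same value of $t_k$. Since $t_k\to\infty$, this gives infinitely many $k$ with both $t_k\ge u_k$ and $t_{k-1}<t_k$.

For such a large $k$, let $n:=\lceil\alpha k+\sqrt k\rceil$ and $m_1:=k-n\ge2$. Take one alternative P value equal to zero and the others equal to $\min\{U_i,t_k/m\}$, with independent $U(0,1)$ variables $U_i$. The tests are independent and unbiased.

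The event that some $U_i<t_k/m$ has probability tending to zero as $m\to\infty$, and on it $V-\alpha R\ge-k$. Off this event, $m_1-1$ alternative P values are tied at $t_k/m$, and there are two cases.

- If the tied P values are not rejected, then $S=1$ and $V-\alpha R\ge-\alpha$.
- If they are rejected, then $R\ge k$ because $t_{k-1}<t_k$. Hence $V\ge n$ and $V-\alpha R\ge n-\alpha k\ge\sqrt k$.

The second case occurs whenever at least $n$ null P values are at most $t_k/m$. As $m\to\infty$, the number of such P values converges in law to a Poisson variable with mean $t_k\ge u_k$. With $Z$ Poisson of mean $u_k$, we obtain
$$\liminf_{m\to\infty}E[V-\alpha R]\ge\sqrt k\,\Pr(Z\ge n)-\alpha.\tag{A.12}$$

By Stirling's formula, uniformly over integers $n\le i\le n+\sqrt k$,
$$\Pr(Z=i)=(2\pi u_k)^{-1/2}\exp\left\{-\frac{(i-u_k)^2}{2u_k}+o(1)\right\}=k^{-1/2-(1-\eta)^2/2+o(1)}.$$
So $\Pr(Z\ge n)\ge k^{-(1-\eta)^2/2+o(1)}$, and the right-hand side of (A.12) is positive for large $k$. As $R\ge1$ always, $ERR=E[V]/E[R]>\alpha$ for such a $k$ and all large $m$. This contradicts the assumption. □
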